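# Worst-case D-efficiency of designs for gamma models and the flags of the experimental region

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a gamma model with power link the locally D-optimal design usually depends on the unknown parameters. For the first order model without intercept on an orthant it does not. We ask what determines the loss from not knowing the parameters on a general region. Up to an absolute constant, the answer is combinatorial. If the regression vectors generate a polyhedral cone, the minimal D-efficiency of any design over the whole parameter space lies between $0.28\,H$ and $H$, where $H$ is an explicit function of the weights that the design gives to chains of faces. The constant does not depend on the dimension, the region or the design. If the cone is not polyhedral, every design has minimal efficiency zero. For the first order model without intercept on $[a,b]^\nu$, the maximin efficiency is shown to be of exact order $\nu2^{-\nu/2}$. For the model with all interactions and no intercept, the maximin efficient design and its efficiency are found exactly.

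## 1. Introduction

Gamma models describe positive continuous outcomes whose standard deviation is proportional to the mean, such as durations, costs and concentrations (see McCullagh and Nelder, 1989). They are commonly fitted with a power link. All links of this family, including the reciprocal and the identity, lead to the same design problem (see Atkinson and Woods, 2015).

The information matrix depends on the parameters, so most results concern locally optimal designs. Burridge and Sebastiani (1994) treated first order models, and Gaffke et al. (2019) obtained complete classes. Idais and Schwabe (2019) studied models without intercept, where the information is constant along rays through the origin. They found that on the orthant a single design is D-optimal for all parameter values. On cubes they found designs which change with the parameters, and they examined efficiencies along one-dimensional families of parameter values.

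A standard measure of robustness is the minimal efficiency over the parameter space (Dette, 1997). Braess and Dette (2007) showed for a class of nonlinear models that maximin efficient designs need more and more support points as the parameter range grows. For gamma models with one or two factors, Idais and Schwabe (2020) derived maximin efficient designs from invariance. Idais (2026) recently discussed the robustness of the one-factor design under arbitrary priors. We know of no result which evaluates the minimal efficiency of a general design in a general gamma model.

The present paper gives such an evaluation up to the factor $2e^\gamma<3.57$, where $\gamma$ is Euler's constant. The formula uses only the weights of the faces of the cone generated by the regression vectors. Lengths and angles do not enter. It is expressed through flags, that is, maximal chains of faces. Flags are also known to govern volume growth in the Funk and Hilbert geometries of polytopes (see Faifman et al., 2023), although those results are not used here.

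The main step is a lower bound. To prove it, we let the parameter vector perform a Brownian motion which sticks to the faces of the parameter space. This kind of process comes from discrepancy theory and rounding algorithms (Lovett and Meka, 2015; Abbasi-Zadeh et al., 2020).

Section 2 fixes the notation, and Section 3 contains the main theorem. Section 4 determines which regions allow a positive efficiency guarantee and how large it can be. Sections 5 and 6 treat models without intercept on a hypercube, first without and then with interactions. Section 7 concludes.

## 2. Model, information and efficiency

Let $\mathcal X\subseteq\mathbb R^\nu$ be the experimental region, and let $f:\mathcal X\to\mathbb R^p$, $p\ge2$, be continuous with linearly independent components. The response at $x$ is gamma-distributed with a fixed shape parameter, and a fixed nonzero power of its mean equals $f^{\mathsf T}(x)\beta$. The parameter space is
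$$\mathcal B=\{\beta\in\mathbb R^p: f^{\mathsf T}(x)\beta>0\ \text{ for all }x\in\mathcal X\},$$
and it is assumed to be nonempty.

A design $\xi$ is a probability measure on $\mathcal X$, not necessarily with finite support. Up to a constant factor its information matrix is
$$M(\xi,\beta)=\int f_\beta(x)f_\beta^{\mathsf T}(x)\,\xi(dx),\qquad f_\beta(x)=\frac{f(x)}{f^{\mathsf T}(x)\beta}.$$

Let $K$ be the convex cone generated by $f(\mathcal X)$. We assume that $K$ is closed. This holds for compact $\mathcal X$, and for $f(x)=x$ on $[0,\infty)^\nu\setminus\{0\}$. The cone is pointed and has dimension $p$, and $\mathcal B$ is the interior of the dual cone
$$K^*=\{g:g^{\mathsf T}y\ge0\text{ for all }y\in K\}.$$
Every extreme ray of $K$ meets $f(\mathcal X)$. Since $f_\beta(x)$ depends only on the ray of $f(x)$, we may speak of designs on the extreme rays. For $A\subseteq K$ we write $\xi[A]=\xi\{x:f(x)\in A\}$.

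The section $P_\beta=\{y\in K:\beta^{\mathsf T}y=1\}$ is compact and is the convex hull of $f_\beta(\mathcal X)$. The map $y\mapsto yy^{\mathsf T}$ is convex in the Loewner order. Hence there is a locally D-optimal design whose information matrix has the form
$$M^*_\beta=\sum_i\omega_iy_iy_i^{\mathsf T},$$
with finitely many distinct extreme points $y_i$ of $P_\beta$ and weights $\omega_i>0$. The equivalence theorem (Kiefer and Wolfowitz, 1960) gives
$$y^{\mathsf T}(M_\beta^*)^{-1}y\le p\quad\text{for all }y\in P_\beta,\quad\text{with equality at each }y_i. \tag{2.1}$$

The D-efficiency, the minimal efficiency and the maximin efficiency are
$$\operatorname{Eff}(\xi,\beta)=\Big(\frac{\det M(\xi,\beta)}{\det M^*_\beta}\Big)^{1/p},\qquad \underline{\operatorname{Eff}}(\xi)=\inf_{\beta\in\mathcal B}\operatorname{Eff}(\xi,\beta),\qquad \mathcal E=\sup_\xi\underline{\operatorname{Eff}}(\xi).$$
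They are unchanged by a nonsingular linear reparameterization.

For polyhedral $K$ we use the following standard facts (see Ziegler, 1995, Chapter 2).

- The map $G\mapsto K\cap G^\perp$ is an inclusion-reversing bijection from the faces of $K^*$ onto the faces of $K$. The dimensions of corresponding faces add up to $p$.
- If $g$ lies in the relative interior of a face $G$ of $K^*$, then $K\cap g^\perp=K\cap G^\perp$.
- A face of codimension two lies in exactly two facets. A face of dimension $j$ lies in at least $p-j$ faces of dimension $j+1$.

## 3. Minimal efficiency of a design

Let $K$ be polyhedral. A *flag* $\mathcal F$ is a chain of faces
$$\{0\}=F_0\subset F_1\subset\dots\subset F_p=K,\qquad \dim F_j=j.$$
We call $F_j\setminus F_{j-1}$ its $j$-th *layer*. The layer weights $m_j=\xi[F_j\setminus F_{j-1}]$ sum to one. Define
$$H(\xi)=p\,\min_{\mathcal F}\,(m_1m_2\cdots m_p)^{1/p}. \tag{3.1}$$
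Every layer contains an extreme ray, and every extreme ray is the first layer of some flag. Thus $H(\xi)>0$ if and only if $\xi$ gives positive weight to every extreme ray.

**Theorem 3.1.** *Consider a gamma model whose cone $K$ is polyhedral. Let $c_0=e^{-\gamma}/2=0.2807\ldots$. Then every design $\xi$ satisfies*
$$c_0\,H(\xi)\ \le\ \underline{\operatorname{Eff}}(\xi)\ \le\ H(\xi).$$

The upper bound follows from the first of three lemmas.

**Lemma 3.1.** *For every flag there are parameter points $\beta_\varepsilon\in\mathcal B$ such that, for every design $\xi$,*
$$\lim_{\varepsilon\downarrow0}\operatorname{Eff}(\xi,\beta_\varepsilon)=p\,(m_1\cdots m_p)^{1/p}.$$

*Proof.* For $1\le j\le p$ choose $g_j\in K^*$ with $K\cap g_j^\perp=F_{j-1}$, and choose $x_j\in\mathcal X$ with $f(x_j)$ in the $j$-th layer. On the $j$-th layer $g_j$ is positive, and $g_k$ vanishes for $k>j$. Hence the matrix $(g_k^{\mathsf T}f(x_j))$ is triangular with positive diagonal, so the $g_k$ are linearly independent.

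Put $\beta_\varepsilon=\sum_k\varepsilon^{p-k}g_k$. It belongs to $\mathcal B$ because $g_1$ does. The vector
$$z_\varepsilon(x)=\big(\varepsilon^{p-k}g_k^{\mathsf T}f_{\beta_\varepsilon}(x)\big)_{k=1}^p$$
is a nonsingular linear image of $f_{\beta_\varepsilon}(x)$, so it can be used to compute efficiencies. Its entries are nonnegative and sum to one. If $f(x)$ lies in the $j$-th layer, it tends to the $j$-th unit vector. By dominated convergence,
$$\int z_\varepsilon z_\varepsilon^{\mathsf T}\,d\xi\ \longrightarrow\ \operatorname{diag}(m_1,\dots,m_p).$$

For any design the matrix on the left has trace at most $1$, and hence determinant at most $p^{-p}$. The uniform design on $x_1,\dots,x_p$ attains this value in the limit. So the optimal determinant tends to $p^{-p}$, and the claim follows. ∎

The lower bound says that no parameter point is much worse than these limits. To prove it we attach a random flag to a given $\beta$.

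**Lemma 3.2.** *Let $\beta\in\mathcal B$. There exist a random flag $(F_j)$, random numbers $0<\tau_1<\dots<\tau_p<\infty$, and a random symmetric matrix $\Gamma$ with eigenvalues $\tau_1,\dots,\tau_p$, with the following properties.*

*(i) Almost surely, $y^{\mathsf T}\Gamma y\le\tau_j\|y\|^2$ for all $j$ and all $y\in F_j$.*

*(ii) For each fixed $y\in P_\beta$, the variable $y^{\mathsf T}\Gamma y$ has the distribution of $Z^{-2}$, where $Z$ is standard normal.*

*Proof.* Let $W$ be a standard Brownian motion in $\mathbb R^p$. We construct a process $B_t$ in $K^*$, starting from $B_0=\beta$, $\tau_0=0$ and $G_0=K^*$.

Suppose that $B_{\tau_{j-1}}$ lies in the relative interior of a face $G_{j-1}$ of $K^*$ of dimension $p-j+1$. Let $\Pi_j$ be the orthogonal projection onto the span of $G_{j-1}$. Put
$$B_t=B_{\tau_{j-1}}+\Pi_j(W_t-W_{\tau_{j-1}})$$
until the first time $\tau_j$ at which $B_t$ reaches the relative boundary of $G_{j-1}$.

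This time is almost surely finite, because $G_{j-1}$ lies in a half-space of its span. Brownian motion in dimension at least two does not hit points. Therefore $B$ almost surely avoids the spans of the finitely many faces of codimension at least two in $G_{j-1}$. It follows that $B_{\tau_j}$ lies in the relative interior of a facet $G_j$ of $G_{j-1}$. After $p$ steps we have $G_p=\{0\}$, and we set $B_t=0$ for $t\ge\tau_p$.

The faces $F_j=K\cap G_j^\perp$ form a flag of $K$. Define
$$\Gamma=\sum_{k=1}^p(\tau_k-\tau_{k-1})\Pi_k .$$
A unit vector in the span of $G_{j-1}$ which is orthogonal to $G_j$ is fixed by $\Pi_1,\dots,\Pi_j$ and annihilated by the other projections. It is therefore an eigenvector of $\Gamma$ with eigenvalue $\tau_j$. If $y\in F_j$, then $\Pi_ky=0$ for $k>j$, and (i) follows.

Now fix $y\in P_\beta$. The process $N_t=B_t^{\mathsf T}y$ is a continuous nonnegative martingale. It starts at $N_0=1$ and has total quadratic variation $\langle N\rangle_\infty=y^{\mathsf T}\Gamma y$. For $\tau_j\le t<\tau_{j+1}$ the point $B_t$ lies in the relative interior of $G_j$, so $N_t=0$ if and only if $y\in F_j$. Thus $N$ reaches zero by time $\tau_p$ and is constant from its first zero onwards.

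By the Dambis–Dubins–Schwarz theorem (Revuz and Yor, 1999, Section V.1), $N_t=\widetilde W_{\langle N\rangle_t}$ for a Brownian motion $\widetilde W$ started at $1$, possibly on an enlarged probability space. Consequently $\langle N\rangle_\infty$ is the first time at which $\widetilde W$ hits zero. By the reflection principle this time is distributed as $Z^{-2}$. ∎

The third lemma is a known form of Hadamard's inequality, familiar from the geometric Brascamp–Lieb inequality (see Ball, 1989). We include its short proof.

**Lemma 3.3.** *Let $y_i$ and $\omega_i$ be as in Section 2. Then every positive definite matrix $\Gamma$ satisfies*
$$p\,(\det M^*_\beta\,\det\Gamma)^{1/p}\le\prod_i(y_i^{\mathsf T}\Gamma y_i)^{\omega_i}.$$

*Proof.* Put $S=pM^*_\beta$, $u_i=S^{-1/2}y_i$ and $A=S^{1/2}\Gamma S^{1/2}$. By (2.1) the $u_i$ are unit vectors, and $\sum_i\omega_iu_iu_i^{\mathsf T}=I/p$. Jensen's inequality, applied in an eigenbasis of $A$, gives
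$$\tfrac1p\log\det A=\sum_i\omega_i\,u_i^{\mathsf T}(\log A)u_i\le\sum_i\omega_i\log(u_i^{\mathsf T}Au_i)=\sum_i\omega_i\log (y_i^{\mathsf T}\Gamma y_i).\qquad∎$$

*Proof of Theorem 3.1.* Only the lower bound remains. Fix $\beta\in\mathcal B$ and assume $H(\xi)>0$. Then $\xi$ gives positive weight to all extreme rays, so $M(\xi,\beta)$ is nonsingular. After a reparameterization we may assume that $M(\xi,\beta)=I$. Then
$$\int\|f_\beta\|^2\,d\xi=p,\qquad \operatorname{Eff}(\xi,\beta)=(\det M^*_\beta)^{-1/p}.$$

Apply Lemma 3.2 in these coordinates. Write $T(y)=y^{\mathsf T}\Gamma y$ and
$$U=\frac1p\int\frac{\|f_\beta(x)\|^2}{T(f_\beta(x))}\,\xi(dx).$$
By part (ii), every $y\in P_\beta$ satisfies
$$\mathrm E\,\frac1{T(y)}=\mathrm EZ^2=1,\qquad \mathrm E\log T(y)=-\mathrm E\log Z^2=\gamma+\log2. \tag{3.2}$$
In particular $\mathrm EU=1$.

Let $m_j$ be the layer weights of the random flag. By part (i), $1/\tau_j\le\|y\|^2/T(y)$ on its $j$-th layer. Together with the inequality of arithmetic and geometric means, this gives
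$$H(\xi)\le p\Big(\prod_jm_j\Big)^{1/p}\le(\det\Gamma)^{1/p}\sum_j\frac{m_j}{\tau_j}\le p\,(\det\Gamma)^{1/p}\,U. \tag{3.3}$$

By Lemma 3.3 the right-hand side is at most $\operatorname{Eff}(\xi,\beta)\,U\prod_iT(y_i)^{\omega_i}$. Since $\log U\le U-1$, we obtain almost surely
$$\log\frac{H(\xi)}{\operatorname{Eff}(\xi,\beta)}\le U-1+\sum_i\omega_i\log T(y_i).$$
The left-hand side is not random. By (3.2) the right-hand side has expectation $\gamma+\log2=-\log c_0$. ∎

Formula (3.1) makes sense for any probability measure $\mu$ on $K\setminus\{0\}$. It is a continuous concave function of the finitely many weights of the relative interiors of the faces. Its maximum $H^*$ therefore depends only on the face lattice of $K$. It is the value of a finite-dimensional concave problem in which $\beta$ does not appear.

**Corollary 3.1.** *Let $K$ be polyhedral. Then $c_0H^*\le\mathcal E\le H^*$. Moreover, let $\mu$ maximize $H$, and let $\xi$ be obtained by moving the weight of the relative interior of each face to one of the extreme rays of that face. Then $\underline{\operatorname{Eff}}(\xi)\ge c_0H^*$.*

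*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, note that $\xi[F]\ge\mu(F)$ for every face $F$. With $1/\tau_{p+1}=0$ we have
$$\sum_j\frac{m_j}{\tau_j}=\sum_j\Big(\frac1{\tau_j}-\frac1{\tau_{j+1}}\Big)\xi[F_j].$$
The coefficients are positive, so this sum is at least the corresponding sum for $\mu$. Hence the right-hand side of (3.3) is at least $H(\mu)$. The rest of the preceding proof is unchanged. ∎

**Remark 1.** The constant $c_0$ in Theorem 3.1 cannot be replaced by an absolute constant larger than $1/2$. Take $f(x)=x$ on the orthant in $\mathbb R^p$, and put $\mathbf s_k=\mathbf e_1+\dots+\mathbf e_k$. Let $\xi$ have weights proportional to $1$ at $\mathbf s_p$, and to $\varepsilon^{p-k}$ at each of $\mathbf s_k$ and $\mathbf e_{k+1}$ for $1\le k<p$.

In any flag, $\mathbf s_k$ and $\mathbf e_{k+1}$ lie in different layers, and the higher of these two layers contains $\mathbf s_{k+1}$. The lower ones, together with the layer of $\mathbf s_p$, therefore exhaust all layers. As $\varepsilon\downarrow0$ this gives
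$$H(\xi)^p\ge(1+o(1))\,p^p\varepsilon^{p(p-1)/2}.$$

Now let $\beta=(1,1,2,\dots,2^{p-2})^{\mathsf T}$, so that $\beta^{\mathsf T}\mathbf s_k=\beta^{\mathsf T}\mathbf e_{k+1}=2^{k-1}$. In the basis $(\mathbf s_k)$, the diagonal entries of $M(\xi,\beta)$ are asymptotic to $2\cdot4^{1-k}\varepsilon^{p-k}$ for $k<p$ and to $4^{1-p}$ for $k=p$. The associated correlation matrix tends to $I$. Since $\det M_\beta^*=p^{-p}4^{-(p-1)(p-2)/2}$, we get
$$\operatorname{Eff}(\xi,\beta)\le\big(2^{-(p-1)/p}+o(1)\big)H(\xi).$$

## 4. Efficiency and the experimental region

We first show that the restriction to polyhedral cones is necessary.

**Theorem 4.1.** *Consider a gamma model whose cone $K$ is not polyhedral. Then $\underline{\operatorname{Eff}}(\xi)=0$ for every design $\xi$.*

*Proof.* Fix $\beta_0\in\mathcal B$. The set $P_{\beta_0}$ has infinitely many extreme points. Its exposed points are dense among them by Straszewicz's theorem (Rockafellar, 1970, Theorem 18.6), so there are infinitely many exposed points. Let $v$ be one of them and let $R$ be its ray. Choose $g\in K^*$ with $K\cap g^\perp=R$.

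Put $h=\varepsilon\beta_0$ and $\beta=g+h$. By dominated convergence, $h^{\mathsf T}M(\xi,\beta)h\to\xi[R]$ as $\varepsilon\downarrow0$. The point $y=v/\varepsilon$ lies in $P_\beta$ and satisfies $h^{\mathsf T}y=1$. So (2.1) and the Cauchy–Schwarz inequality give $h^{\mathsf T}M_\beta^*h\ge1/p$.

Thus the smallest eigenvalue of $(M_\beta^*)^{-1}M(\xi,\beta)$ is at most $p\,\xi[R]+o(1)$. By (2.1) all its eigenvalues are at most $p$. Hence $\underline{\operatorname{Eff}}(\xi)^p\le p^p\,\xi[R]$. Among infinitely many rays there are some of arbitrarily small weight. ∎

For polyhedral cones, the range of $\mathcal E$ can be given in terms of the number of extreme rays.

**Theorem 4.2.** *Consider a gamma model with $p\ge3$ parameters whose cone has $n$ extreme rays. Then*
$$(p/n)^{1-1/p}\ \le\ \mathcal E\ \le\ 6\,n^{-2/p}.$$
*For all $n\ge p\ge3$ both bounds are attained up to absolute constants: there is a model with $\mathcal E\le4(p/n)^{1-1/p}$, and there is a model with $\mathcal E\ge c_0n^{-2/p}$.*

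*Proof.* *Lower bound.* From $M_\beta^*\ge\omega_iy_iy_i^{\mathsf T}$ and (2.1) we get the familiar bound $\omega_i\le1/p$. So the uniform design $\bar\xi$ on the extreme rays satisfies $M(\bar\xi,\beta)\ge(p/n)M_\beta^*$. Also $\beta^{\mathsf T}M(\bar\xi,\beta)\beta=\beta^{\mathsf T}M_\beta^*\beta=1$. Hence all eigenvalues of $(M_\beta^*)^{-1}M(\bar\xi,\beta)$ are at least $p/n$, and the largest is at least $1$.

*Upper bound.* Let $Y_2,\dots,Y_p$ be independent copies of $f(X)$, where $X\sim\xi$. The sum $\sum_{\mathcal F}m_2\cdots m_p$ is the expected number of flags for which $Y_j$ lies in the $j$-th layer for all $j\ge2$.

For such a flag, $F_{j-1}$ is a facet of $F_j$ containing the $j-2$ linearly independent vectors $Y_2,\dots,Y_{j-1}$. Given $F_j$, this leaves at most two choices for $F_{j-1}$. Therefore
$$\sum_{\mathcal F}m_2\cdots m_p\le2^{p-1}.$$

Assume $H(\xi)>0$, and let $w_1,\dots,w_n$ be the weights of the extreme rays. Every flag satisfies $m_2\cdots m_p\ge(H(\xi)/p)^p/m_1$. Every extreme ray belongs to at least $(p-1)!$ flags, and $\sum_i1/w_i\ge n^2$. It follows that
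$$H(\xi)^p\le\frac{p^p\,2^{p-1}}{(p-1)!\,n^2}\le\frac{p\,(2e)^{p-1}}{n^2}\le\frac{6^p}{n^2}.$$

*Sharpness.* Every pointed polyhedral cone of dimension $p$ occurs as $K$, with $f(x)=x$ on a finite set.

For the first model, start from a simplex with vertices $v_1,\dots,v_p$. For $i=p+1,\dots,n$ add a vertex $v_i$ just beyond the facet $\{v_{i-p+1},\dots,v_{i-1}\}$. In the resulting stacked polytope, any $p$ consecutive vertices with the second one omitted form a facet. So there are $\lfloor n/p\rfloor\ge n/(2p)$ disjoint facets, and under any design one of them has weight at most $2p/n$. For the cone over this polytope, a flag through that facet gives
$$H(\xi)^p\le p^p\Big(\frac{2p}{n(p-1)}\Big)^{p-1}\le e\,p\,2^{p-1}(p/n)^{p-1}\le4^p(p/n)^{p-1}.$$

For the second model, let $K$ be the product of $[0,\infty)^{p-3}$ and a cone over a polygon with $k=n-p+3$ vertices. Give weight $1/p$ to each ray of the orthant and weight $3/(pk)$ to each of the other rays. Every flag then has the same layer weights up to order, and
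$$H(\xi)^p=27(k-2)/k^3\ge n^{-2}.$$
In both cases Theorem 3.1 completes the proof. ∎

For $p=3$ the two bounds have the same order, so $\mathcal E$ is of order $n^{-2/3}$ for every $n$-gon. We also obtain a converse to the result of Idais and Schwabe (2019) on the orthant.

**Corollary 4.1.** *A design which is locally D-optimal at all $\beta\in\mathcal B$ exists if and only if $K$ is a nonsingular linear image of the orthant $[0,\infty)^p$.*

*Proof.* If $n=p$, the lower bound above, whose proof is also valid for $p=2$, gives $\underline{\operatorname{Eff}}(\bar\xi)=1$. Conversely, let $\underline{\operatorname{Eff}}(\xi)=1$. Then $K$ is polyhedral by Theorem 4.1, and $H(\xi)\ge1$ by Theorem 3.1. This forces $m_j=1/p$ in every flag. So every extreme ray has weight $1/p$, and $n=p$. ∎

## 5. First order gamma model on a hypercube

Let $f(x)=x$ on $\mathcal X=[a,b]^\nu$ with $0<a<b$, so that $p=\nu$. The cone is
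$$K=\{y:\ ay_i\le by_j\ \text{ for all }i\ne j\}.$$
For $x\in\mathcal X$, the equality $ax_i=bx_j$ means that $x_i=b$ and $x_j=a$. Hence the nonzero proper faces of $K$ are the cones over those faces of the cube on which at least one factor is fixed at $b$ and at least one at $a$.

Such a cone of dimension $j$ contains $2^{j-1}$ vertices of the cube. The extreme rays correspond to the $n=2^\nu-2$ vertices other than $(a,\dots,a)^{\mathsf T}$ and $(b,\dots,b)^{\mathsf T}$. In particular, the face lattice does not depend on $a$ and $b$.

**Theorem 5.1.** *Consider $f(x)=x$ on $\mathcal X=[a,b]^\nu$ with $\nu\ge3$ and $0<a<b$. Let $\bar\xi$ be the uniform design on these $2^\nu-2$ vertices. Then*
$$c_0\,\nu\,2^{-(\nu+3)/2}\ \le\ \underline{\operatorname{Eff}}(\bar\xi)\ \le\ \mathcal E\ \le\ (8e)^{1/\nu}\,\nu\,2^{-(\nu+3)/2}.$$

*Proof.* Put $d_1=1$ and $d_j=2^{j-2}$ for $2\le j\le\nu-1$. Then $d_1+\dots+d_j=2^{j-1}$, and
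$$2^{-\nu(\nu-1)}\prod_{j<\nu}d_j=8\cdot2^{-\nu(\nu+3)/2}. \tag{5.1}$$

Under $\bar\xi$ every flag has $m_j=d_j/n$ for $j<\nu$, and $m_\nu=1-2^{\nu-2}/n\ge2/3$. So (5.1) gives $H(\bar\xi)\ge\nu2^{-(\nu+3)/2}$, and the first inequality follows from Theorem 3.1.

Now let $\xi$ be any design. A point of $\mathcal X$ lies in at most $\nu^2/4$ of the $\nu(\nu-1)$ facets of $K$. Hence some facet $F_{\nu-1}$ has weight at most $\nu/(4(\nu-1))$. Fix the remaining factors one at a time, each at the level which leaves the smaller weight. Every step at least halves the weight. We obtain a flag with
$$\xi[F_j]\le2^{j-1}s\quad(1\le j<\nu),\qquad\text{where } s=\frac{\nu}{\nu-1}\,2^{-\nu}.$$

The sequence $1/d_j$ is nonincreasing, so summation by parts gives $\sum_{j<\nu}m_j/d_j\le(\nu-1)s$. By the inequality of arithmetic and geometric means,
$$\prod_{j\le\nu}m_j\le s^{\nu-1}\prod_{j<\nu}d_j.$$
Finally, $s^{\nu-1}\le e\,2^{-\nu(\nu-1)}$. The last inequality of the theorem now follows from (5.1) and Theorem 3.1. ∎

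Table 1 compares the bounds for $\bar\xi$. The elementary bound from Theorem 4.2 is the better lower bound for few factors, but it decays like $\nu2^{-\nu}$.

| $\nu$ | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Upper bound $H(\bar\xi)$ | 0.794 | 0.604 | 0.469 | 0.132 | 0.0076 |
| Lower bound $c_0H(\bar\xi)$ | 0.223 | 0.170 | 0.132 | 0.037 | 0.0021 |
| Lower bound $(p/n)^{1-1/p}$ | 0.630 | 0.391 | 0.238 | 0.016 | 0.00003 |

*Table 1: Bounds on the minimal efficiency of $\bar\xi$, valid for all $0<a<b$.*

**Remark 2.** A design which omits one of the $2^\nu-2$ vertices has minimal efficiency zero. This applies to the four-point design on $[1,2]^3$ which performs best overall in Example 1 of Idais and Schwabe (2019). Its efficiencies of at least $0.8585$ reported there rest on the restriction $\beta_1>0$, $\beta_2=\beta_3$.

**Remark 3.** The exponential loss is caused by parameters of mixed signs. If all $\beta_i\ge0$, the linear predictor varies over $\mathcal X$ by a factor of at most $b/a$. The D-optimal design of the corresponding homoscedastic linear model then has efficiency at least $(a/b)^2$.

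## 6. Gamma models with all interactions

We now extend the model $f(x)=(x_1,x_2,x_1x_2)^{\mathsf T}$ to $\nu$ factors. Here the maximin problem can be solved exactly.

**Theorem 6.1.** *Consider $f(x)=\big(\prod_{i\in S}x_i\big)_{\emptyset\ne S\subseteq\{1,\dots,\nu\}}$ on $\mathcal X=[a,b]^\nu$ with $\nu\ge2$ and $0<a<b$. Put $n=2^\nu$, so that $p=n-1$. Then the uniform design on the $n$ vertices is the unique maximin efficient design, and*
$$\mathcal E=\frac pn\Big(1+\frac2n\Big)^{1/p}. \tag{6.1}$$

*Proof.* For a vertex $v$ with $r$ coordinates equal to $b$, put $z_v=a^rb^{\nu-r}f(v)$. Split the vertices by the parity of $r$ into two classes $V_+$ and $V_-$, each of size $k=n/2$.

Multilinear interpolation gives $f(x)=\sum_v\lambda_v(x)z_v$ with $\lambda_v(x)\ge0$ for $x\in\mathcal X$. If $x$ is not a vertex, then $\lambda(x)$ has positive entries in both classes. The same interpolation formula at $x=0$ gives
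$$\sum_{v\in V_+}z_v=\sum_{v\in V_-}z_v.$$
Since the $z_v$ span $\mathbb R^{n-1}$, this is their only linear relation. Thus $\beta\in\mathcal B$ corresponds to arbitrary positive numbers $\eta_v=\beta^{\mathsf T}z_v$ with equal sums over the two classes.

*Efficiency of the uniform design.* By the Cauchy–Binet formula, the determinant for a design with vertex weights $w_v$ is proportional to
$$D(w)=\sum_v\theta_v\prod_{u\ne v}w_u,\qquad\text{where }\theta_v=\eta_v^2\Big/\sum_u\eta_u^2 .$$
The squares $\eta_u^2$ in the class opposite to $v$ sum to at least $\eta_v^2/k$. Hence $\theta_v\le\bar\theta$, where $\bar\theta=k/(k+1)$.

Under the constraints $0\le\theta_v\le\bar\theta$ and $\sum_v\theta_v=1$, a linear function of $\theta$ is maximized when two entries, say those at $v$ and $v'$, equal $\bar\theta$ and $1-\bar\theta$. Since $1-\bar\theta\le\bar\theta$, we get
$$D(w)\le\bar\theta\,(w_v+w_{v'})\prod_{u\ne v,v'}w_u\le\bar\theta\,p^{-p}.$$
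The uniform design has $D=n^{-p}$. So at every $\beta$ its efficiency is at least the right-hand side of (6.1).

*Upper bound for all designs.* Fix $v\in V_+$; the case $v\in V_-$ is symmetric. Choose $\beta$ so that
$$\eta_u=\varepsilon\ \text{ on }V_+\setminus\{v\},\qquad \eta_u=1\ \text{ on }V_-,\qquad \eta_v=k-(k-1)\varepsilon .$$
Use the basis $z_u/\eta_u$, $u\neq v$. The coordinates of $f_\beta(x)$ sum to one. They are proportional to $\varepsilon(\lambda_u-\lambda_v)$ for $u\in V_+\setminus\{v\}$ and to $\lambda_u+\lambda_v$ for $u\in V_-$.

These coordinate vectors are convex combinations of those of the vertices, so they stay uniformly bounded as $\varepsilon\downarrow0$. They converge to a probability vector $s_v(x)$. If $x\in V_+\setminus\{v\}$, this limit is the unit vector belonging to $x$. Otherwise it is supported on $V_-$ and proportional to $(\lambda_u+\lambda_v)_{u\in V_-}$.

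In this basis the uniform design on the vertices other than $v$ has information matrix $I/p$. Define
$$N_v=\int s_vs_v^{\mathsf T}\,d\xi,\qquad \delta=\frac1{k(k+1)},\qquad A=\operatorname{diag}\big(I_{k-1},\,I_k-\delta\mathbf 1\mathbf 1^{\mathsf T}\big).$$
Then $\det A=k/(k+1)$. With $\psi_v=s_v^{\mathsf T}As_v$, the inequality of arithmetic and geometric means gives
$$\underline{\operatorname{Eff}}(\xi)\le p\,(\det N_v)^{1/p}\le\Big(1+\frac1k\Big)^{1/p}\int\psi_v\,d\xi . \tag{6.2}$$

We claim that $\sum_v\psi_v(x)\le p$, with equality exactly at the vertices. If $x$ is a vertex, then
$$\sum_v\psi_v(x)=\Big(\frac1k-\delta\Big)+(k-1)+k(1-\delta)=p .$$

If $x$ is not a vertex, then $\psi_v(x)=\|s_v(x)\|^2-\delta\le1-\delta$ for all $v$. Take $v$ with the largest $\lambda_v$. The nonzero entries of $s_v(x)$ are then proportional to $k$ numbers $t_u\in[1,2]$, with mean $\bar t$. Since $t_u^2\le3t_u-2$, we have
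$$k\|s_v(x)\|^2\le(3\bar t-2)/\bar t^{\,2}\le9/8.$$
As $k\ge2$, it follows that
$$\sum_v\psi_v(x)\le p+\frac9{8k}-\frac2{k+1}<p .$$

Averaging (6.2) over the $n$ vertices $v$ proves (6.1).

*Uniqueness.* Equality requires that $\xi$ is supported on the vertices and that $N_v=A^{-1}/n$ for every $v$. For a design on the vertices, $N_v$ is the diagonal matrix of the weights $w_u$, $u\ne v$, plus $w_v\mathbf 1\mathbf 1^{\mathsf T}/k^2$ in the second block. Comparison with $A^{-1}=\operatorname{diag}(I_{k-1},I_k+\mathbf 1\mathbf 1^{\mathsf T}/k^2)$ shows that all weights equal $1/n$. ∎

**Remark 4.** For $\nu=2$ we get $\mathcal E=(81/128)^{1/3}=0.8585\ldots$. This model is equivalent to the two-factor model with intercept (Idais and Schwabe, 2019), whose symmetries were used by Idais and Schwabe (2020). The uniform design has $H=(27/32)^{1/3}=0.9449\ldots$ here, so the upper bound in Theorem 3.1 can be strict. It is attained by every design on the extreme rays of an orthant.

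## 7. Conclusion

The robustness of a design for a gamma model over the whole parameter space is determined, within a factor of $3.57$, by the weights it gives to the layers of flags. A positive guarantee exists exactly for polyhedral cones, and a design without any loss exists exactly for linear images of the orthant. A design within the same factor of the maximin value can be obtained from the face lattice alone, without computing any locally optimal design. The lower bound holds at each parameter point, so it also applies to restricted parameter sets and to averages under any prior.

Two questions remain open. The best constant in Theorem 3.1 lies between $e^{-\gamma}/2$ and $1/2$, and we have not determined it. For the first order model on $[a,b]^\nu$ with $\nu\ge3$, Theorem 5.1 gives the order of the maximin efficiency, but not the exact maximin weights.

## References

Abbasi-Zadeh, S., Bansal, N., Guruganesh, G., Nikolov, A., Schwartz, R., Singh, M., 2020. Sticky Brownian rounding and its applications to constraint satisfaction problems. In: Proceedings of the ACM–SIAM Symposium on Discrete Algorithms.

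Atkinson, A.C., Woods, D.C., 2015. Designs for generalized linear models. In: Handbook of Design and Analysis of Experiments. Chapman & Hall/CRC, pp. 471–514.

Ball, K., 1989. Volumes of sections of cubes and related problems. In: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1376. Springer, pp. 251–260.

Braess, D., Dette, H., 2007. On the number of support points of maximin and Bayesian optimal designs. Annals of Statistics 35, 772–792.

Burridge, J., Sebastiani, P., 1994. D-optimal designs for generalised linear models with variance proportional to the square of the mean. Biometrika 81, 295–304.

Dette, H., 1997. Designing experiments with respect to "standardized" optimality criteria. Journal of the Royal Statistical Society B 59, 97–110.

Faifman, D., Vernicos, C., Walsh, C., 2023. Volume growth of Funk geometry and the flags of polytopes. arXiv:2306.09268.

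Gaffke, N., Idais, O., Schwabe, R., 2019. Locally optimal designs for gamma models. Journal of Statistical Planning and Inference 203, 199–214.

Idais, O., 2026. On the robustness of locally D-optimal designs under parameter uncertainty in single-factor generalized linear models. arXiv:2611.11785.

Idais, O., Schwabe, R., 2019. Analytic solutions for locally optimal designs for gamma models having linear predictor without intercept. arXiv:1904.09232.

Idais, O., Schwabe, R., 2020. In- and equivariance for optimal designs in generalized linear models: the gamma model. arXiv:2011.09745.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canadian Journal of Mathematics 12, 363–366.

Lovett, S., Meka, R., 2015. Constructive discrepancy minimization by walking on the edges. SIAM Journal on Computing 44, 1573–1582.

McCullagh, P., Nelder, J.A., 1989. Generalized Linear Models, 2nd ed. Chapman & Hall.

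Revuz, D., Yor, M., 1999. Continuous Martingales and Brownian Motion, 3rd ed. Springer.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

Ziegler, G.M., 1995. Lectures on Polytopes. Springer.
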